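# One Third, One Sixth: Ceilings on the Fourier Fraction in Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the variance of a hidden layer can be a function of the label? For addition modulo a prime $p$, this share is called the Fourier fraction. It rises during grokking, but in one-hidden-layer ReLU networks it stops near $0.12$. We show that no choice of weights, width or optimizer could take it much further. For monotone activations, its maximum is exactly $1/3$, and the extremal neurons are precisely the carries of digit addition. For convex monotone activations, which include ReLU, it is at most $(p+1)/(6p-3)$. At every prime, the sharp ceiling for this class is the value of a one-dimensional problem over neurons that take the minimum of two bumps. As $p$ grows, this ceiling converges to $0.163$, to three decimals, and explicit ReLU neurons reach more than $0.1469$. Both ceilings remain sharp among networks that classify every pair correctly, while a second ReLU layer raises the maximum to one.

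## 1 Introduction

A progress measure can be read only once its range is known. Networks trained on modular addition generalize long after they fit their training pairs [1], and their features change during the delay [2]. Kumar and Sankaranarayanan [3] follow this change with the *Fourier fraction*, the part of the centered hidden energy that depends on $a+b$ alone. They prove that it can gain $0.0998$ while the training cross-entropy (CE) stays flat.

By definition the fraction lies in $[0,1]$, but the values they report for first hidden layers are all small. Their headline one-hidden-layer (1HL) runs end between $0.1194$ and $0.1203$. In their deeper networks the first layer stays near $0.1$, although the last layer gains up to $0.69$. One explanation is that training leaves most of the first layer unstructured. Another is that the architecture allows little more.

> *How large can the Fourier fraction of a first hidden layer be, and which neurons come closest to being functions of the sum?*

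We answer this question for the two natural classes of activations that contain ReLU. The bounds hold for all weights, and hence at every step of every training run.

**Our Contributions.**

- **One third for monotone activations (Theorem 4.1).** A monotone neuron has at least as much energy in each operand as in their sum. The resulting ceiling of $1/3$ is attained by carries and by no other neurons.
- **Just under one sixth for convex activations (Theorem 4.2).** Every convex monotone neuron can be replaced by a minimum gate with no less addition energy and no more variance. This identifies the sharp ceiling at every prime, bounds it by $(p+1)/(6p-3)$, and places its limit in $(0.1627,0.1634]$.
- **Accuracy and depth (Proposition 4.3).** Requiring perfect accuracy at a prescribed CE lowers neither ceiling. Three ReLU units in two layers produce a feature with fraction one.

We do not determine the sharp constant for ReLU alone. For large $p$ it lies between $0.1469$ and $0.1634+o(1)$. Section 2 covers earlier work, Section 3 fixes notation, Section 4 states the results, and Section 5 compares them with the measurements of [3]. The proofs are in Appendices A–C.

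## 2 Related Work

**Fourier features in modular addition.** Periodic features were found in transformers by Nanda et al. [2] and constructed for shallow networks by Gromov [4]. They were derived from margin maximization by Morwani et al. [5] and from training dynamics by He et al. [6], both mainly for quadratic activations. For ReLU, Swaroop [7] observes nearly square waves, and Memana [8] shows that a single trained neuron need not select one frequency. These results describe particular weights, whereas we bound the activations over all weights.

The closest work is [3], which defines the fraction and evaluates it for specific features. It finds about $1/9$ for indicators of products of half-intervals, and $2/5$ for the quadratic network of [5]. We know of no earlier bound below one that holds for all weights.

**Neural collapse.** The Fourier fraction is the ratio of between-class to total variance, so the value one means variability collapse in the sense of Papyan, Han and Donoho [9]. Hong and Ling [10] show that 1HL ReLU features cannot collapse exactly unless the classes are linearly separable. They also show that two sufficiently wide hidden layers permit collapse. For modular addition, our theorems replace this qualitative obstruction by sharp constants.

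**Rearrangement and carries.** The inequality in Theorem 4.1(i) is an analogue of the fact that a monotone Boolean function satisfies $|\hat f(S)|\le\hat f(\{i\})$ for $i\in S$ [11]. Theorem 4.2 uses Pollard's theorem [12] to count solutions of a linear equation, following Lev [13]. It also uses the standard decomposition of a Monge array into rectangles [14]. Diaconis, Shao and Soundararajan [15] apply Pollard's theorem to a different extremal problem about carries. Those rearrangement arguments compare sets of given sizes. Our additional step, Lemmas B.2 and B.3, changes the *shape* of a neuron's level sets while raising its addition energy and lowering its variance.

## 3 Problem Setup

### 3.1 Neurons and layers

Let $p$ be an odd prime. The input $(a,b)\in\mathbb F_p^2$ has label $a+b$. With one-hot operands, or with arbitrary embeddings of the two operands, a first-layer neuron has the form
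$$h(a,b)=\sigma\bigl(u(a)+v(b)\bigr),\qquad u,v:\mathbb F_p\to\mathbb R .$$
A bias can be absorbed into $u$.

We call $h$ *monotone* if $\sigma$ is monotone, and *convex* if $\sigma$ is both monotone and convex. After changing the signs of $u$ and $v$, we may take $\sigma$ nondecreasing. ReLU, leaky ReLU, softplus and squared ReLU give convex neurons. A layer $H\in\mathbb R^{p^2\times M}$ has one neuron in each column, and the columns may use different activations.

### 3.2 The Fourier fraction

Norms and inner products are unnormalized sums over the full grid. Let $C$ subtract the grid mean. Let $P$, $P_1$ and $P_2$ be the orthogonal projectors onto the mean-zero functions of $a+b$, of $a$ and of $b$. Their ranges are mutually orthogonal, because these three variables are pairwise independent. For $CH\ne0$, the Fourier fraction of [3] is
$$\mathcal A(H)=\frac{\|PH\|_F^2}{\|CH\|_F^2}.$$
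It is a weighted average of the fractions of the nonconstant columns. Every ceiling for single neurons therefore holds at all widths.

### 3.3 Carries and minimum gates

Write $[x]\in\{0,\dots,p-1\}$ for the residue of $x$. A *carry* is a function
$$h(a,b)=\alpha+\beta\left\lfloor\frac{[\lambda a+a_0]+[\lambda b+b_0]+c_0}{p}\right\rfloor ,$$
where $\alpha,\beta\in\mathbb R$ with $\beta\neq0$, $\lambda\in\mathbb F_p^\times$, $a_0,b_0\in\mathbb F_p$ and $c_0\in\{0,\dots,p-1\}$.

List $\mathbb F_p$ outward from zero as $(x_1,x_2,\dots,x_p)=(0,1,-1,2,-2,\dots)$. For a nonincreasing profile $F:\{1,\dots,p\}\to\mathbb R$, the *minimum gate* $h_F$ is
$$h_F(x_i,-x_j)=F(\max(i,j))=\min\bigl(F(i),F(j)\bigr).$$
It is constant on each *shell* $\{(i,j):\max(i,j)=k\}$. The $k$-th shell has $2k-1$ cells.

## 4 Main Theoretical Results

### 4.1 Monotone activations and the carry

**Idea of the bound.** A monotone neuron ranks the values of $a$ in the same order for every $b$. The label permutes those values differently for each $b$. Any function of the label can therefore be sorted into a function of $a$ that correlates at least as well with the neuron.

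**Theorem 4.1 (Monotone ceiling).**

**Parameters.** Let $p$ be an odd prime, and let $H$ be a layer of monotone neurons, of any width, with $CH\neq0$.

(i) **Operand energy.** Every column $h$ satisfies $\|Ph\|\le\min(\|P_1h\|,\|P_2h\|)$. Consequently
$$\mathcal A(H)\le\tfrac13 .$$

(ii) **Equality.** $\mathcal A(H)=1/3$ if and only if every nonconstant column is a carry.

(iii) **Saturating activations.** For each bounded nonconstant monotone activation, such as $\tanh$, the supremum of $\mathcal A$ is $1/3$.

**Interpretation.** The within-class variance of a monotone first layer is at least twice its between-class variance. The extremal neuron is built from sawtooth weights rather than sinusoids. The proof of (i) uses only that the addition table is a Latin square, so the bound also holds for multiplication in any finite group.

**Proof outline.** Appendix A applies the rearrangement inequality for each fixed $b$. In the equality case, all descents of the class-mean function along a given step must have the same size. This forces it to be a sawtooth.

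### 4.2 Convex activations and the minimum gate

**Idea of the bound.** Sort the operands so that $u$ and $v$ decrease. Up to a constant, a convex neuron is then a nonnegative combination of rectangles with a common corner. Average it over each shell and place the result on the grid as a minimum gate. Averaging lowers the variance. The main work is to show that the operation does not lower the addition energy.

**Theorem 4.2 (Convex ceiling).**

**Parameters.** For an odd prime $p$, let $\kappa_p$ be the supremum of $\mathcal A(H)$ over layers of convex neurons of all widths.

(i) **Exact reduction.** For every convex neuron $h$ there is a nonincreasing $F$ with $\|Ph\|\le\|Ph_F\|$ and $\|Ch_F\|\le\|Ch\|$. Moreover,
$$\kappa_p=\max\{\mathcal A(h_F):F\text{ nonincreasing and nonconstant}\},$$
and one fixed convex increasing activation has supremum $\kappa_p$ at every $p$.

(ii) **Bound at every prime.**
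$$\kappa_p\le\frac{p+1}{6p-3}=\frac16+\frac1{4p-2},$$
with equality at $p=3$.

(iii) **Limit.** The limit $\kappa_\infty=\lim_{p\to\infty}\kappa_p$ exists, and
$$0.1627<\kappa_\infty\le0.1634 .$$

(iv) **ReLU neurons.** There are ReLU neurons $h_p$ with $\mathcal A(h_p)\to752/5117>0.1469$.

**Interpretation.** Convexity roughly halves the monotone ceiling. For a ReLU layer, the within-class variance is at least $(5p-4)/(p+1)$ times the between-class variance. By (iv), the limiting bound exceeds the best ReLU value by less than $12\%$ of that value.

**Proof outline.** Appendix B compares the addition energies one pair of rectangles at a time. Complementation removes wrap-around modulo $p$. Pollard's theorem then reduces the comparison to an inequality between two symmetric functions of the four side lengths. For gates, a Schur test gives (ii). The operator behind (iii) is Legendre's, and $1/6$ is the reciprocal of its first nonzero even eigenvalue.

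### 4.3 Reaching the ceilings and passing them

**Proposition 4.3.**

(i) **Accurate networks.** Let $h$ be a neuron with $\mathcal A(h)>0$, and let $0<L_*<\log p$. There is a 1HL network with the same activation and width $p^2(p-1)$ that has fraction $\mathcal A(h)$, classifies every pair correctly, and has CE exactly $L_*$ on every pair.

(ii) **A second layer.** Two ReLU units followed by one ReLU unit, with no biases, can produce a feature with fraction one.

(iii) **A turning point.** Suppose $\sigma$ is twice differentiable and $\sigma'(z_0)=0\ne\sigma''(z_0)$ for some $z_0$, as holds for GELU and SiLU. Then the supremum of $\mathcal A$ for $\sigma$ is at least $2/5$.

Appendix C gives the proof. Parts (ii) and (iii) show that Theorem 4.1 needs both of its hypotheses, a single layer and monotonicity.

## 5 Comparison with Reported Experiments

We ran no experiments. The middle column below is taken from [3], and the last column is the bound of Theorem 4.2(ii).

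| Quantity in [3] | Reported value | Bound for a first ReLU layer |
|---|---|---|
| Final fraction, headline 1HL runs, $p=31$ | $0.1194$–$0.1203$ | $32/183<0.175$ |
| Proved gain on the half-grid, $p\ge101$ | $>0.0998$ | $34/201<0.1692$ |
| First layer of deep networks, $p=47,61$ | about $0.1$ | $16/93<0.173$ |
| Gain in their last layer, medians per setting | $0.38$–$0.69$ | does not apply |

The headline runs reach more than $68\%$ of the largest value that any 1HL ReLU network can have. No initialization, split or optimizer can improve the guaranteed gain of $0.0998$ by a factor of $1.7$. The last-layer gains exceed $1/3$, so no monotone first layer of any width can produce those features. The same is true of the quadratic features with fraction $2/5$.

## 6 Discussion

Most of the distance between a measured Fourier fraction and one is imposed by the architecture. Comparisons across activations or depths should take this into account. A value of $0.12$ is near the top of the range for a first ReLU layer and near the bottom for a second one.

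Three limits remain. The theorems do not predict where training stops below the ceiling. The sharp constant for ReLU alone is open. Finally, Theorem 4.2 does not extend to all moduli: for an even modulus, the ReLU neuron that indicates that both operands are even has fraction $1/3$.

# Appendices

## A Monotone ceiling: rearrangement and rigidity

### A.1 Claim I: the operand energies dominate

Write $Ph=\phi(a+b)$. Enumerate $\mathbb F_p$ so that $u$ is nonincreasing, and let $\phi^*$ be the rearrangement of $\phi$ that is nonincreasing in this enumeration. For every $b$, the function $h(\cdot,b)$ is nonincreasing in the same enumeration, and $\phi(\cdot+b)$ is a rearrangement of $\phi$. Hence
$$\sum_a h(a,b)\,\phi(a+b)\le\sum_a h(a,b)\,\phi^*(a).\tag{A.1}$$
The grid function $\phi^*(a)$ has mean zero and norm $\|Ph\|$. Summing over $b$ gives
$$\|Ph\|^2\le\langle P_1h,\phi^*\rangle\le\|P_1h\|\,\|Ph\|.\tag{A.2}$$
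The same argument applies to $P_2$. Therefore
$$\|Ch\|^2\ge\|Ph\|^2+\|P_1h\|^2+\|P_2h\|^2\ge3\|Ph\|^2,$$
which proves Theorem 4.1(i).

### A.2 Claim II: equality forces a carry

Suppose $\mathcal A(h)=1/3$. Then all the inequalities above are equalities, and
$$h(a,b)=\text{const}+\phi_1(a)+\phi_2(b)+\phi(a+b),\qquad \phi\ne0 .$$
Equality in (A.2) gives $\phi_1=\phi^*$. Equality in (A.1) means that no transposition increases its left side, so
$$h(a,b)>h(a',b)\ \Longrightarrow\ \phi(a+b)\ge\phi(a'+b).\tag{A.3}$$

*Injectivity.* Suppose $\phi_1(a)=\phi_1(a')$ with $a\ne a'$. The difference $h(a,\cdot)-h(a',\cdot)$ has one sign and sum zero, so it vanishes. Then $\phi$ has period $a-a'$ and is constant, contradicting $\phi\neq0$. Thus $\phi_1$ is injective, and so is $\phi$.

*Descents.* Let $a_*$ be first in the enumeration, and put $\delta(d)=\phi_1(a_*)-\phi_1(a_*-d)$ for $d\ne0$. With $z=a_*-d+b$,
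$$0\le h(a_*,b)-h(a_*-d,b)=\delta(d)+\phi(z+d)-\phi(z).$$
Together with (A.3), this gives, for every $z$,
$$\phi(z+d)<\phi(z)\ \Longrightarrow\ \phi(z)-\phi(z+d)=\delta(d).\tag{A.4}$$

*The sawtooth.* Choose $d$ so that $a_*-d$ minimizes $\phi_1$. Then $\delta(d)=\max\phi-\min\phi$. After dilating both operands, we may assume $d=1$.

By (A.4) and injectivity, the only descent along step $1$ goes from the maximum of $\phi$ to its minimum, say at $z_*$. So $\phi$ increases strictly along $z_*,z_*+1,\dots,z_*+p-1$. By (A.4) with step $-1$, all these increments have one value $\beta>0$. Hence $\phi(z)=\text{const}+\beta[z-z_*]$.

For $1\le i<p$, (A.4) with step $-i$ now gives $\phi_1(a_*+i)=\phi_1(a_*)-\beta i$. The analogue of (A.4) for the second operand gives $\phi_2(b_*+j)=\phi_2(b_*)-\beta j$ for some $b_*$. With $c_0=[a_*+b_*-z_*]$ and $0\le i,j<p$,
$$h(a_*+i,b_*+j)=\text{const}+\beta\bigl([i+j+c_0]-i-j\bigr)=\text{const}-\beta p\left\lfloor\frac{i+j+c_0}{p}\right\rfloor .$$
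This is a carry.

### A.3 Assembly

A carry is a monotone neuron. The identity
$$p\lfloor(i+j+c_0)/p\rfloor=c_0+i+j-[i+j+c_0]$$
splits its centered part into three orthogonal pieces of equal energy, so its fraction is $1/3$. Since $\mathcal A(H)$ is a weighted average, Theorem 4.1(ii) follows.

For bounded nonconstant monotone $\sigma$, the neurons $\sigma\bigl(L([a]+[b]-p+\frac12)\bigr)$ converge to a carry as $L\to\infty$. This proves (iii). ∎

## B Convex ceiling: shell averaging and estimates

### B.1 Conventions and gate identities

Put $q=(p-1)/2$, $w_k=2k-1$ and $k^*=p+1-k$, so that $w_{k^*}=2p-w_k$. Define the class sums $Sh(z)=\sum_{a+b=z}h(a,b)$. Then
$$p\,\langle Ph,Ph'\rangle=\sum_z Sh(z)\,Sh'(z)-\frac1p\Bigl(\sum h\Bigr)\Bigl(\sum h'\Bigr).\tag{B.1}$$
For a profile $F$, set $\Delta_k=F(k)-F(k^*)$. These numbers are nonnegative for $k\le q$.

**Lemma B.1 (Gate identities).** Let $E_k(z)$ be the number of integers $y\equiv z\pmod p$ with $|y|<k$. Let $K_{kl}=\min(w_k,w_l)-w_kw_l/p$, which is positive for $k,l\le q$. Then
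$$Sh_F=\sum_{k=1}^pF(k)E_k,\qquad Sh_F(z)=\sum_{k>z}F(k)+\sum_{k>p-z}F(k)\quad(0\le z\le p),\tag{B.2}$$
$$p\,\langle Ph_F,Ph_{F'}\rangle=\sum_{k,l\le q}K_{kl}\,\Delta_k\Delta'_l,\tag{B.3}$$
$$\|Ch_F\|^2\ge\frac1{2p}\sum_{k\le q}w_k(2p-w_k)\,\Delta_k^2.\tag{B.4}$$

*Proof.* The set $\{x_1,\dots,x_k\}$ consists of $k$ consecutive integers. An integer $y$ therefore has $(k-|y|)_+$ representations $x_i-x_j$ with $i,j\le k$. So the $k$-th shell represents each $y$ with $|y|<k$ exactly once, which is (B.2).

By (B.2), $Sh_F$ is even and $Sh_F(k-1)-Sh_F(k)=\Delta_k$. Hence $Sh_F=\text{const}+\sum_{k\le q}\Delta_kE_k$. For $k\le q$, the $E_k$ are indicators of nested sets of sizes $w_k$, and (B.3) follows.

Finally, $\|Ch_F\|^2=\sum_k w_k(F(k)-m)^2$, where $m$ is the grid mean of $h_F$. Minimizing the terms $k$ and $k^*$ together over $m$ gives (B.4). ∎

### B.2 Claim I: shell averaging does not lower the addition energy

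For integers $1\le s\le t$, let
$$J(s,t)=J(t,s)=\{t-s+1,\ t-s+3,\ \dots,\ t+s-1\},$$
a set with $s$ elements. For positive integers $s,t,s',t'$, define
$$N(s,t,s',t')=\sum_{n\in J(s,t)}\ \sum_{n'\in J(s',t')}\min(n,n'),\qquad
\Sigma(s,t,s',t')=\sum_{y}\frac1{2\max_i y_i-1}.$$
The last sum runs over the positive integer vectors $y$ with $y\le(s,t,s',t')$ coordinatewise.

**Lemma B.2 (Four side lengths).** $N\le\Sigma$.

*Proof.* **Step 1: symmetry.** Put $\chi_n=X^{n-1}+X^{n-3}+\dots+X^{1-n}$. The Clebsch–Gordan identity
$$\chi_s\chi_t=\sum_{n\in J(s,t)}\chi_n$$
follows on multiplying both sides by $X-X^{-1}$.

Let $\Lambda$ add the coefficients of $X^0$ and $X^1$. Then $\Lambda(\chi_n)=1$, so $\Lambda(\chi_n\chi_{n'})=\min(n,n')$ and
$$N=\Lambda(\chi_s\chi_t\chi_{s'}\chi_{t'}).$$
Thus $N$, like $\Sigma$, is symmetric in its four arguments. Within this proof, call them $a\le b\le c\le d$, and put
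$$j=d-c,\qquad \Sigma_0=abc-\frac{ab^2}4-\frac{a^3}{12}+\frac a3 .$$

**Step 2: a lower bound for $\Sigma$.** The number of vectors $y$ with maximum $k$ is
$$\begin{cases}
(2k-1)\bigl(k^2+(k-1)^2\bigr), & k\le a,\\
a(3k^2-3k+1)\ge\frac34a(2k-1)^2, & a<k\le b,\\
ab(2k-1), & b<k\le c,\\
abc, & c<k\le d.
\end{cases}$$
The first three ranges contribute at least $\frac{2a^3+a}3+\frac34a(b^2-a^2)+ab(c-b)=\Sigma_0$. Therefore
$$\Sigma\ge\Sigma_0+\sum_{i=1}^j\frac{abc}{2c+2i-1}.\tag{B.5}$$

**Step 3: an upper bound for $N$.** Each $n\in J(a,b)$ is at most $2c-1$, so
$$\sum_{n'\in J(c,d)}\min(n,n')=cn-\sum_{i=1}^c(n-j-2i+1)_+=cn-\Bigl\lfloor\tfrac14(n-j)_+^2\Bigr\rfloor\le cn+\tfrac14-\tfrac14(n-j)_+^2 .$$
Over $J(a,b)$ we have $\sum n=ab$ and $\sum n^2=ab^2+(a^3-a)/3$. For positive integers $n$, we also have
$$n^2-(n-j)_+^2=2\sum_{i=1}^j\bigl(n-i+\tfrac12\bigr)_+ .$$
Summing over $n$ gives
$$N\le\Sigma_0+\frac12\sum_{i=1}^j\ \sum_{n\in J(a,b)}\bigl(n-i+\tfrac12\bigr)_+ .\tag{B.6}$$

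**Step 4: comparison.** Fix $x\ge0$. The function $y\mapsto(y-x)_+$ is convex. By the midpoint inequality, its mean over $J(a,b)$ is at most its mean over $[b-a,b+a]$. That in turn is at most its mean over the larger concentric interval $[0,2b]$. Hence
$$\sum_{n\in J(a,b)}(n-x)_+\le ab\Bigl(1-\frac x{2b}\Bigr)_+^2\le\frac{ab}{1+x/b}\le\frac{abc}{c+x}.$$
The middle step uses $(1-y/2)^2(1+y)=1-y^2(3-y)/4\le1$ for $0\le y\le2$. Taking $x=i-\frac12$ bounds each term of (B.6) by the corresponding term of (B.5). ∎

For $0\le s\le t\le p$, the shell average of an $s\times t$ corner rectangle is the nonincreasing profile
$$F_{st}(k)=F_{ts}(k)=\begin{cases}1,&k\le s,\\ s/(2k-1),&s<k\le t,\\ 0,&k>t.\end{cases}$$
Write $G_{st}$ for its gate. The entries of $G_{st}$ sum to $st$.

We use one external result.

**Pollard's theorem [12].** *Let $A,B\subseteq\mathbb F_p$, and let $r(z)$ count the pairs in $A\times B$ with sum $z$. For every integer $1\le\tau\le\min(|A|,|B|)$,*
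$$\sum_z\min(\tau,r(z))\ge\tau\min(p,\,|A|+|B|-\tau).$$

**Lemma B.3 (Rectangle comparison).** If $A,B,A',B'\subseteq\mathbb F_p$ have sizes $s,t,s',t'$, then
$$\langle P\mathbf 1_{A\times B},\,P\mathbf 1_{A'\times B'}\rangle\le\langle PG_{st},\,PG_{s't'}\rangle .$$

*Proof.* Exchanging the two sides of a rectangle preserves its class sums, so assume $s\le t$ and $s'\le t'$.

**Step 1: removing wrap-around.** Suppose $s+t>p$. Replace $A\times B$ by $A^c\times B^c$, whose side lengths are $\bar s=p-t$ and $\bar t=p-s$. The two indicators differ by a function of $a$ plus a function of $b$, so the left side is unchanged.

We show that the right side does not increase. By (B.3), it suffices to prove $\Delta_k\ge\bar\Delta_k$ for $k\le q$, where $\Delta$ belongs to $F_{st}$ and $\bar\Delta$ to $F_{\bar s\bar t}$. Put
$$\omega(k)=1-F_{st}(k)-F_{\bar s\bar t}(k^*),\qquad\text{so that}\qquad \Delta_k-\bar\Delta_k=\omega(k^*)-\omega(k).$$
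The function $\omega$ vanishes outside $(s,t]$. On $(s,t]$ it equals $1-s/w_k-\bar s/w_{k^*}$, which is positive because each fraction is below $1/2$. This settles the case $k\notin(s,t]$.

Otherwise $s<k<k^*\le p-s<t$, and
$$\omega(k^*)-\omega(k)=(s-\bar s)\Bigl(\frac1{w_k}-\frac1{w_{k^*}}\Bigr)>0 .$$

Treating the second rectangle in the same way, we may assume $s+t\le p$ and $s'+t'\le p$. If either rectangle is empty, both sides vanish.

**Step 2: the left side.** Let $r,r'$ be the class sums of the two rectangles. For $1\le i\le s$, put
$$m_i=\#\{z:r(z)\ge i\},\qquad n_i=s+t+1-2i,$$
and define $m'_l,n'_l$ likewise. Pollard's theorem gives
$$m_1+\dots+m_\tau\ge\tau(s+t-\tau)=n_1+\dots+n_\tau,$$
with equality at $\tau=s$. Both sequences are nonincreasing, so $m$ majorizes $n$. Similarly $m'$ majorizes $n'$. Since $\min$ is concave in each argument, Karamata's inequality applied twice gives
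$$\sum_zr(z)r'(z)\le\sum_{i,l}\min(m_i,m'_l)\le\sum_{i,l}\min(n_i,n'_l)=N(s,t,s',t').$$

**Step 3: the right side.** Counting only the pairs of equal integers in the definition of $E_k$ and $E_l$ gives $\sum_zE_k(z)E_l(z)\ge\min(w_k,w_l)$. The $s\times t$ corner rectangle has $w_kF_{st}(k)$ cells in shell $k$. So (B.2) gives
$$\sum_zSG_{st}(z)\,SG_{s't'}(z)\ge\sum_{k,l}\frac{w_kF_{st}(k)\cdot w_lF_{s't'}(l)}{\max(w_k,w_l)}=\Sigma(s,t,s',t').$$

Each rectangle has the same total as its gate. Lemma B.2 and (B.1) complete the proof. ∎

**Lemma B.4 (Reduction to a gate).** For every convex neuron $h$ there is a nonincreasing $F$ with $\|Ph\|\le\|Ph_F\|$ and $\|Ch_F\|\le\|Ch\|$.

*Proof.* Enumerate the operands as $a_i$ and $b_j$ so that $u$ and $v$ are nonincreasing. Subtract a constant from $h$ so that $h(a_p,b_p)=0$. Write $h_{ij}=h(a_i,b_j)$, and set $h_{ij}=0$ when an index equals $p+1$. Define
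$$\mu_{st}=h_{st}-h_{s+1,t}-h_{s,t+1}+h_{s+1,t+1}.$$
Convexity gives $\mu_{st}\ge0$ for $s,t<p$, and monotonicity gives it in the remaining cases. With $A_s=\{a_1,\dots,a_s\}$ and $B_t=\{b_1,\dots,b_t\}$, telescoping gives
$$h=\sum_{s,t}\mu_{st}\mathbf 1_{A_s\times B_t}.$$

Put $F=\sum\mu_{st}F_{st}$, which is nonincreasing. Expanding both squared norms and applying Lemma B.3 to each term gives $\|Ph\|^2\le\|Ph_F\|^2$. Also, $F(k)$ is the mean of $(h_{ij})$ over shell $k$. Conditional expectation does not increase variance, so $\|Ch_F\|\le\|Ch\|$. ∎

### B.3 Claim II: the ceiling for gates

Let $\gamma_p$ be the maximum of $\mathcal A(h_F)$ over nonconstant nonincreasing $F$. It exists by compactness, after normalizing the mean and the variance.

**Lemma B.5 (Finite primes).** $\gamma_p\le(p+1)/(6p-3)$, with equality at $p=3$.

*Proof.* Put $\theta_k=p-w_k>0$ for $k\le q$, and define
$$\Phi(w)=\sum_{l\le q}\Bigl(\min(w,w_l)-\frac{ww_l}p\Bigr)\theta_l,\qquad
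\Psi(w)=\frac{(p-w)\bigl(w(2p-w)+3\bigr)}{12}.$$
Consider these functions on the grid $w=-1,1,3,\dots,p$. Both have second difference $-2(p-w)$ at the interior points. Both vanish at $p$, and both take opposite values at $\pm1$. Their difference is therefore affine with zeros at $0$ and $p$, so $\Phi=\Psi$ on the grid.

Insert $2\Delta_k\Delta_l\le\Delta_k^2\theta_l/\theta_k+\Delta_l^2\theta_k/\theta_l$ into (B.3). This gives
$$p\|Ph_F\|^2\le\sum_{k\le q}\frac{\Phi(w_k)}{\theta_k}\Delta_k^2=\frac1{12}\sum_{k\le q}\bigl(w_k(2p-w_k)+3\bigr)\Delta_k^2 .$$
Since $w_k(2p-w_k)\ge2p-1$, comparison with (B.4) yields
$$\mathcal A(h_F)\le\frac16\Bigl(1+\frac3{2p-1}\Bigr)=\frac{p+1}{6p-3}.$$
At $p=3$, the profile $F=(6,1,0)$ has $\|Ph_F\|^2=8$ and $\|Ch_F\|^2=30$, which gives equality. ∎

For the limit, work in $L^2([0,1],2x\,dx)$. For bounded $f$, put
$$g_f(x)=\int_x^1f+\int_{1-x}^1f,\qquad Q(f)=\operatorname{Var}(g_f),$$
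where these integrals and this variance use Lebesgue measure. Adding a constant to $f$ does not change $Q(f)$. Let $\gamma_\infty$ be the supremum of $Q(f)/\|f\|^2$ over bounded nonincreasing $f\ne0$ with $\langle f,1\rangle=0$.

**Lemma B.6 (The limiting problem).** $0.1627<\gamma_\infty\le0.1634$.

*Proof.* **Step 1: Legendre expansion.** Define
$$\Pi f(x)=(1-x)\bigl(f(x)-f(1-x)\bigr).$$
This is the orthogonal projector whose kernel consists of the functions symmetric about $1/2$. Since $g_f'(x)=f(1-x)-f(x)$,
$$\|\Pi f\|^2=\int_0^1x(1-x)\,g_f'(x)^2\,dx=\sum_nn(n+1)\,\hat g_n^2 ,$$
where $\hat g_n$ are the coefficients of $g_f$ in the orthonormal Legendre basis of $[0,1]$. Only even $n$ occur, because $g_f(1-x)=g_f(x)$.

The function $e(x)=\sqrt{30}\,(1-x)(1-2x)$ satisfies $\|e\|=1$, $\langle e,1\rangle=0$ and $\Pi e=e$. Moreover $g_e$ is quadratic. Write
$$f=\xi e+f_1+f_0,\qquad \xi=\langle f,e\rangle,\qquad f_0=f-\Pi f .$$
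This decomposition is orthogonal. Polarizing the identity for $\|\Pi f\|^2$ gives $6\hat g_2^2=\xi^2$. Every higher even $n$ has $n(n+1)\ge20$, so
$$\frac{\xi^2}6\le Q(f)\le\frac{\xi^2}6+\frac{\|f_1\|^2}{20}.\tag{B.7}$$

**Step 2: lower bound.** Put $r=(\sqrt5-1)/2$, $f_*(x)=e(\min(x,r))$ and $\rho=e-f_*$. The function $f_*$ is nonincreasing because $r<3/4$. Also
$$\rho(x)=2\sqrt{30}\,(x-r)\bigl(x+r-\tfrac32\bigr)\mathbf 1_{[r,1]}(x).$$
Integrating, with $r^2=1-r$, gives
$$\langle\rho,1\rangle=0,\qquad \varepsilon:=\|\rho\|^2=479-775r\in(0.02365,\,0.02366).$$

Since $f_*$ is constant on the support of $\rho$, we have $\langle f_*,\rho\rangle=0$. It follows that
$$\langle e,\rho\rangle=\varepsilon,\qquad \langle f_*,1\rangle=0,\qquad \langle f_*,e\rangle=\|f_*\|^2=1-\varepsilon .$$
By (B.7), $\gamma_\infty\ge(1-\varepsilon)/6>0.1627$.

**Step 3: upper bound.** Let $f$ be nonincreasing. Both $e$ and $\rho$ have mean zero and change sign once, $e$ from positive to negative and $\rho$ from negative to positive. Hence $\xi\ge0$ and $\langle f,\rho\rangle\le0$. Expanding the second inequality gives
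$$0\le\varepsilon\xi\le\|f_1\|\,\|\Pi\rho\|+\|f_0\|\,\|\rho-\Pi\rho\| .$$
Because $r>1/2$,
$$\|\Pi\rho\|^2=\int_r^12x(1-x)\rho(x)^2\,dx\le(1-r)\varepsilon .$$

Put $\kappa=0.1634$ and $R=(\kappa-\frac1{20})\|f_1\|^2+\kappa\|f_0\|^2$. Cauchy–Schwarz gives
$$\varepsilon^2\xi^2\le\Bigl(\frac{\|\Pi\rho\|^2}{\kappa-1/20}+\frac{\varepsilon-\|\Pi\rho\|^2}{\kappa}\Bigr)R\le\varepsilon\Bigl(\frac{1-r}{0.1134}+\frac r{0.1634}\Bigr)R\le7.16\,\varepsilon R .$$
Thus $R\ge0.0033\,\xi^2\ge(\frac16-\kappa)\xi^2$. With (B.7), this yields $Q(f)\le\kappa\|f\|^2$. ∎

**Lemma B.7 (Convergence).** $\gamma_p\to\gamma_\infty$.

*Proof.* Let $F$ be a nonconstant profile whose gate has mean zero, and put $f(x)=F(\lceil px\rceil)$. Then $\langle f,1\rangle=0$ and $\|f\|^2=\|Ch_F\|^2/p^2$. By (B.2), $g_f$ is the linear interpolant of the values $Sh_F(z)/p$ at the points $z/p$.

A linear piece with end values $y_0,y_1$ has mean $\frac12(y_0+y_1)$ and mean square $\frac12(y_0^2+y_1^2)-\frac16(y_0-y_1)^2$. Therefore
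$$\frac{\|Ph_F\|^2}{p^2}-Q(f)=\frac1{3p^3}\sum_{k\le q}\Delta_k^2 .$$
By (B.4),
$$0\le\mathcal A(h_F)-\frac{Q(f)}{\|f\|^2}\le\frac2{6p-3}.$$
This proves $\limsup\gamma_p\le\gamma_\infty$.

Conversely, every bounded nonincreasing $f$ of mean zero is a norm limit of such step functions as $p\to\infty$. The quadratic form $Q$ is continuous by (B.7). Hence $\liminf\gamma_p\ge\gamma_\infty$. ∎

### B.4 Assembly: sharpness and the ReLU example

*Proof of Theorem 4.2.* Lemma B.4 gives $\kappa_p\le\gamma_p$.

For the reverse inequality, we approximate a minimum in the way Archimedean copulas do [16]. Let $\sigma_*(z)=1/\log(-z)$ for $z\le-2$, continued to the right by its tangent line. On $(-\infty,-2]$ its derivative is $1/(|z|\log^2|z|)$, which is positive and increasing. So $\sigma_*$ is convex and increasing.

Given a profile $F$, add a constant to make it positive, and set $u(x_i)=v(-x_i)=-\exp(L/F(i))$. As $L\to\infty$,
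$$L\,\sigma_*\bigl(u(x_i)+v(-x_j)\bigr)=\frac{L}{\log\bigl(\exp(L/F(i))+\exp(L/F(j))\bigr)}\longrightarrow\min\bigl(F(i),F(j)\bigr).$$
The fraction is continuous and scale invariant, so $\kappa_p=\gamma_p$. This proves (i). Parts (ii) and (iii) are now Lemmas B.5–B.7.

For (iv), represent residues by integers in $(-p/2,p/2)$. Put
$$u(a)=v(a)=\begin{cases}1-\bigl(9a/(2p)\bigr)^2,&|a|\le2p/9,\\ -1,&\text{otherwise}.\end{cases}$$
Rescale $\mathbb F_p$ to a circle of length $\ell=9/2$. The ReLU neuron then samples the function $h(x,y)=2-x^2-y^2$ on $[-1,1]^2$, extended by zero.

Sums do not wrap around, because $\ell>4$. For $|z|\le2$,
$$G(z):=\int h(x,z-x)\,dx=2(2-|z|)^2-\tfrac23(2-|z|)^3 .$$
Direct integration gives
$$\iint h=\frac{16}3,\qquad \iint h^2=\frac{352}{45},\qquad \int G^2=\frac{3328}{315}.$$
By convergence of Riemann sums,
$$\mathcal A(h_p)\longrightarrow\frac{\ell\int G^2-(\iint h)^2}{\ell^2\iint h^2-(\iint h)^2}=\frac{6016/315}{5848/45}=\frac{752}{5117}.\qquad∎$$

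## C Accurate networks, depth and turning points

*Proof of Proposition 4.3.*

(i) We use an affine orbit, as in the dictionaries of [3]. Let $H$ have the columns $h(\lambda a+a_0,\lambda b+b_0)$ for all $\lambda\in\mathbb F_p^\times$ and $a_0,b_0\in\mathbb F_p$. Each column has fraction $\mathcal A(h)$.

The matrix $HH^\top$ commutes with the translations of the grid, so the characters diagonalize it. It also commutes with dilations, so it has a single eigenvalue $\nu$ on the range of $P$. This eigenvalue is positive, since $(p-1)\nu=\|PH\|_F^2$.

Let $T\in\mathbb R^{p^2\times p}$ have entries $\mathbf 1\{a+b=c\}-1/p$. Its columns lie in the range of $P$. For $m>0$, the head $V=(m/\nu)T^\top H$ therefore gives the logits $HV^\top=mT$. Every pair has margin $m$ and CE $\log\bigl(1+(p-1)\exp(-m)\bigr)$. As $m$ varies, this takes every value in $(0,\log p)$.

(ii) Put $y=[a]+[b]-(p-1)$. Both $y$ and $y+1$ are bias-free preactivations on one-hot inputs, and
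$$\mathrm{ReLU}\bigl(\mathrm{ReLU}(y+1)-2\,\mathrm{ReLU}(y)\bigr)=\mathbf 1\{y=0\}=\mathbf 1\{a+b\equiv-1\}.$$
This is a nonconstant function of $a+b$, so its fraction is one.

(iii) Put $c(a)=\cos(2\pi a/p)$ and $y=c(a)+c(b)$. As $\eta\to0$,
$$\eta^{-2}\bigl(\sigma(z_0+\eta y)-\sigma(z_0)\bigr)\longrightarrow\tfrac12\sigma''(z_0)\,y^2 .$$
As observed in [3], the function
$$y^2=1+\tfrac12c(2a)+\tfrac12c(2b)+c(a-b)+c(a+b)$$
has fraction $\frac{1/2}{1/8+1/8+1/2+1/2}=\frac25$. ∎
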